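# Sharp Rate Penalties for Nearly Symmetric Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Weng, Alajaji, and Linder measured the asymmetry of a discrete memoryless two-way channel (DM-TWC) by two numbers $\alpha^*$ and $\beta^*$, and showed that the capacity region lies within $(\alpha^*,2\beta^*)$ of Shannon's inner bound. We ask how much of this penalty adaptive codes can actually gain. Over all DM-TWCs, the best penalty is exactly $(\alpha^*,\beta^*)$: neither coordinate can be lowered, however much the other is raised.

Binary inputs behave differently. Let $I_2^*$ be the largest rate of terminal 2, and let $\beta^*/I_2^*\to0$. At rates above a fixed fraction of $I_2^*$, the second coordinate can then be replaced by a constant times $(\beta^{*2}/I_2^*)\ln^2(I_2^*/\beta^*)$. At rates approaching $I_2^*$, and with no bound on the output alphabet sizes, the best constant is $\ln2/(2\pi^2)$, and adaptive codes attain it. In the same regime, the worst-case penalty stays linear in $\beta^*$ as soon as either input alphabet is enlarged.

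## I. Introduction

In Shannon's two-way channel [1], each terminal may adapt its inputs to the outputs it has seen. Shannon's inner bound uses independent inputs and no adaptation, while his outer bound allows any dependence between the inputs. Adaptation can beat the inner bound [2]–[4], and the outer bound can be tightened [5], [6]. The size of the adaptation gain is nevertheless rarely known, and bounds for the binary multiplying channel are still being improved [7].

Symmetry is one way around this difficulty. Shannon's bounds coincide if the sub-channels in one direction share an optimal input and those in the other direction have equal mutual information under every input [8, Theorem 1]. In [9], these two conditions were relaxed by tolerances $\alpha^*$ and $\beta^*$. Every achievable rate pair was shown to exceed some point of the inner bound by at most $(\alpha^*,2\beta^*)$. To our knowledge, this is still the best bound in terms of these parameters, and no code has been shown to approach it. Its proof passes through Shannon's outer bound, so the penalties could be far larger than any true gain.

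In this paper, we compare the penalties with what adaptive codes achieve.

- Theorem 1 shows that the best penalty valid for all DM-TWCs is $(\alpha^*,\beta^*)$. Removing the factor 2 is easy; the main point is that codes attain what remains.
- Theorem 2 treats binary inputs as $\beta^*/I_2^*\to0$, with $R_2/I_2^*$ bounded away from zero. The second penalty becomes quadratic up to a squared logarithm. For $R_2/I_2^*\to1$ we find its exact worst-case asymptotics over all finite output alphabets.
- Theorem 3 shows that no larger pair of input alphabets admits a sublinear penalty. If terminal 1 has at least four letters, even the coefficient of $\beta^*$ cannot be reduced.

We borrow several tools. Building a channel in which one use prepares dependent inputs for the next is in the spirit of Dueck [2]. Example 1 uses the inner-product extractor of Chor and Goldreich [10]. Lemma 3 adapts the classical proof of Bernstein's inequality [11, Ch. 11], and Lemma 4 uses an oscillating perturbation as in deconvolution lower bounds [12]. Extremal problems for binary-input channels akin to Lemma 2 were studied by Shulman and Feder [13].

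Section II fixes notation. Sections III, IV, and V prove the three theorems, and Section VI concludes.

## II. Preliminaries

All alphabets are finite and logarithms are natural. Terminal $j$ sends $X_j$ and receives $Y_j$, and $\mathcal C$ is the capacity region under the average error criterion. We write $\bar p=1-p$, let $h$ be the binary entropy, and put $\iota(x)=\ln2-h(\frac{1+x}2)$. Recall that $x^2/2\le\iota(x)\le x^2$.

### A. Shannon's Bounds and the Asymmetry Parameters

Let $f_{x_1}(P)$ be the mutual information of the sub-channel $P_{Y_1|X_1=x_1,X_2}$ under the input distribution $P$. Let $g_{x_2}(P)$ be that of $P_{Y_2|X_1,X_2=x_2}$. Both functions are concave. A joint input distribution $P$ gives

$$I_1(P)=\sum_{x_2}P(x_2)\,g_{x_2}(P_{X_1|X_2=x_2}),\qquad I_2(P)=\sum_{x_1}P(x_1)\,f_{x_1}(P_{X_2|X_1=x_1}).$$

The outer bound $\mathcal C_{\rm O}$ is the union of the rectangles $[0,I_1(P)]\times[0,I_2(P)]$. The inner bound $\mathcal C_{\rm I}$ is the closed convex hull of those with $P$ a product, and $\mathcal C_{\rm I}\subseteq\mathcal C\subseteq\mathcal C_{\rm O}$ [1]. By compactness, each point of $\mathcal C_{\rm I}$ is dominated by $(\mathbb EI_1,\mathbb EI_2)$, where the expectation is over a random product distribution (time-sharing). We set $I_2^*=\max_{x_1,P}f_{x_1}(P)$.

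**Definition 1 ([9]).** The asymmetry parameters are

$$\alpha^*=\min_P\max_{x_2}\big[\max g_{x_2}-g_{x_2}(P)\big],\qquad \beta^*=\max_P\max_{x_1,x_1'}\big|f_{x_1}(P)-f_{x_1'}(P)\big|.$$

We denote by $P^\alpha$ a minimizer in the first formula.

**Definition 2.** The *excess* of a pair $(R_1,R_2)\in\mathcal C_{\rm O}$ is

$$\Gamma=R_2-\max\{R_2':(R_1',R_2')\in\mathcal C_{\rm I},\ R_1'\ge R_1-\alpha^*\}.$$

In these terms, the proof of [9, Lemma 1] gives $\Gamma\le2\beta^*$.

### B. A Coding Lemma

The following lemma is standard; see [1] and [14].

**Lemma 1.** *Let $M_1,M_2$ be independent finite random variables. For $i\le n$, let $X_{j,i}$ be a function of the view $\mathcal V_{j,i}=(M_j,Y_j^{i-1})$. Then*

$$\tfrac1n\big(I(M_1;Y_2^n|M_2),\ I(M_2;Y_1^n|M_1)\big)\in\mathcal C.$$

*If each $X_{2,i}$ is also a function of $(M_2,\mathcal V_{1,i})$, then*

$$I(M_2;Y_1^n|M_1)=\sum_{i=1}^n\mathbb E\,f_{X_{1,i}}\big(P_{X_{2,i}|\mathcal V_{1,i}}\big).\tag{1}$$

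*The same holds with the terminals exchanged.*

*Proof:* The first claim is Shannon's inner bound for the derived channel with inputs $M_j$ and outputs $Y_j^n$. For (1), apply the chain rule. The extra hypothesis and memorylessness give $I(M_2;Y_{1,i}|\mathcal V_{1,i})=I(X_{2,i};Y_{1,i}|\mathcal V_{1,i})$. ∎

In applications, $M_j$ collects all local randomness of terminal $j$.

Several of our channels have *modes*. At each use, a mode is drawn independently of the inputs and the past, and is included in both outputs. The functions $f_{x_1}$ and $g_{x_2}$ are then averages over the modes.

## III. The Optimal Penalties for General Channels

We begin with the channel that will show optimality.

**Example 1.** Let $q$ be prime and $L=n\ln q$. The inputs are $X_1=(U,U',B)$ and $X_2=(V,V',D)$, where $U,U',V,V'\in\mathbb F_q^n$, $B\in\mathbb F_q$, and $D\in\{1,\dots,2^q\}$. The outputs are

$$Y_2=U,\qquad Y_1=\big(V,\ \langle U',V'\rangle,\ D\cdot\mathbf 1\{B=\langle U,V\rangle\}\big).$$

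Put $\Lambda=\ln(q(2^q+1))$. Then $g_{x_2}=H(U)$ and $H(V)\le f_{x_1}\le H(V)+\Lambda$. Hence $\alpha^*=0$ and $\beta^*\le\Lambda$. If the terminals are exchanged, then $\beta^*=0$, and a uniform $V$ shows that $\alpha^*\le\Lambda$.

*The code.* Let the symbols $U_i,V_i,D_i$ carry data, and send $U_i'=U_{i+1}$ and $V_i'=V_{i+1}$. Terminal 1 takes $B_{i+1}$ to be the inner product received at time $i$. From the second use on, all data arrive without error. Thus $(L,\,L+q\ln2)\in\mathcal C$.

*The inner bound.* Take independent inputs, and put $\delta_1=L-H(U)$ and $\delta_2=L-H(V)$. Call a value of $U$ or $V$ heavy if its probability exceeds $e^{-2L/3}$. Each variable has at most $e^{2L/3}$ heavy values. Conditioning on heaviness therefore gives

$$\Pr\{U\text{ heavy}\}\le3(\delta_1+\ln2)/L,$$

and likewise for $V$.

On the event that neither value is heavy, expand $\mathbf 1\{B=\langle U,V\rangle\}$ in the additive characters $\chi$ of $\mathbb F_q$. For nontrivial $\chi$, the matrix $[\chi(\langle u,v\rangle)]$ has operator norm $e^{L/2}$. Restricted to non-heavy values, the vectors $\big(\sum_bP(u,b)\chi(-b)\big)_u$ and $(P(v))_v$ have Euclidean norm at most $e^{-L/3}$. Hence

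$$\Pr\{B=\langle U,V\rangle\}\le\frac1q+e^{-L/6}+\frac{3(\delta_1+\delta_2+2\ln2)}L.$$

Also, $I_1=L-\delta_1$ and

$$I_2\le L-\delta_2+\ln(2q)+q\ln2\cdot\Pr\{B=\langle U,V\rangle\}.$$

For $L\ge3q\ln2$, the resulting coefficient of $\delta_2$ is nonpositive. Averaging over the time-sharing, every $(R_1',R_2')\in\mathcal C_{\rm I}$ satisfies

$$R_2'\le L+\ln(4q)+q\ln2\Big[e^{-L/6}+\frac{3(L-R_1'+2\ln2)}L\Big].\tag{2}$$

**Theorem 1.**

*(i) Every DM-TWC satisfies $\mathcal C\subseteq\mathcal C_{\rm O}\subseteq\mathcal C_{\rm I}+[0,\alpha^*]\times[0,\beta^*]$. In particular, $\Gamma\le\beta^*$.*

*(ii) Let $\alpha,\beta,a,b\ge0$. Suppose that $\mathcal C\subseteq\mathcal C_{\rm I}+[0,a]\times[0,b]$ for every DM-TWC with $\alpha^*\le\alpha$ and $\beta^*\le\beta$. Then $a\ge\alpha$ and $b\ge\beta$.*

*Proof:* (i) As in [9], compare $P$ with $P'=P^\alpha P_{X_2}$. Definition 1 gives $I_1(P)\le I_1(P')+\alpha^*$. For every $x_1'$, concavity gives

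$$I_2(P)\le\sum_{x_1}P(x_1)f_{x_1'}(P_{X_2|X_1=x_1})+\beta^*\le f_{x_1'}(P_{X_2})+\beta^*.\tag{3}$$

Averaging over $x_1'\sim P^\alpha$ yields $I_2(P)\le I_2(P')+\beta^*$.

(ii) Suppose that $b<\beta$. In Example 1, choose $q$ so large that $\Lambda\ge\beta$ and $(q\ln2-\ln(4q))/\Lambda>b/\beta$. Put $\theta=\beta/\Lambda$, and erase both outputs together with probability $1-\theta$.

This scales $\alpha^*$, $\beta^*$, and $\mathcal C_{\rm I}$ by $\theta$, so $\alpha^*=0$ and $\beta^*\le\beta$. By repeating erased inputs, the terminals achieve $(R_1,R_2)=\theta(L,L+q\ln2)$. By (2), every point of the new inner bound with $R_1'\ge R_1-a$ has

$$R_2-R_2'\ge\theta\big(q\ln2-\ln(4q)\big)-o(1)\qquad(n\to\infty).$$

This exceeds $b$ for large $n$, a contradiction. Exchanging the terminals rules out $a<\alpha$ in the same way. ∎

## IV. A Nearly Quadratic Penalty for Binary Inputs

When $X_2$ is binary, dependence between the inputs gains to first order only through a difference in the slopes of the functions $f_{x_1}$. It loses to second order through their curvature. We bound these two quantities in turn.

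### A. Curvature and Slope of Mutual Information

Consider a binary-input one-way channel with rows $w_0,w_1$, and delete any output that never occurs. Put $w_p=pw_1+\bar pw_0$, and let $f(p)$ be the mutual information when $\Pr\{X=1\}=p\in(0,1)$. Define

$$\kappa(p)=-f''(p)=\sum_y\frac{(w_1(y)-w_0(y))^2}{w_p(y)},\qquad K=p^2\bar p^2\kappa(p).$$

Then $K$ is the variance of the posterior probability $Z=\Pr\{X=1|Y\}$. In particular, $K\le p\bar p$, and Pinsker's inequality gives $K\le f(p)/2$.

**Lemma 2.** *Suppose that $\max f\le C$.*

*(i) If $p+\tau p\bar p\in[0,1]$, then*

$$\frac{K\tau^2}{2(1+|\tau|)}\le f(p)+\tau p\bar pf'(p)-f(p+\tau p\bar p)\le K\tau^2.$$

*(ii) We have $f(p)^2\le4CK$ and $(p\bar pf'(p))^2\le2C(C-f(p))$.*

*(iii) We have $f(p)\le(4\ln2)K+3p\bar p|f'(p)|$.*

*Proof:* (i) The middle expression equals

$$D(w_{p+\tau p\bar p}\|w_p)=\mathbb E\,\varphi(\tau(Z-p)),\qquad\varphi(x)=(1+x)\ln(1+x)-x.$$

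Now use $\frac{x^2}{2(1+|x|)}\le\varphi(x)\le x^2$ and $|Z-p|\le1$.

(ii) We may assume that $\kappa=\kappa(p)>0$. By (i), the parabola $f(p)+f'(p)(u-p)-\kappa(u-p)^2$ lies below $f(u)$ on $[0,1]$. Since $f(0)=f(1)=0$, its roots are $p-a$ and $p+b$, where $0<a\le p$ and $0<b\le\bar p$. Its maximum therefore satisfies

$$\frac{\kappa(a+b)^2}4=f(p)+\frac{f'(p)^2}{4\kappa}\le C.$$

Together with $K\le C/2$, this gives the second claim. For the first, $f(p)=\kappa ab$, so

$$f(p)^2\le4C\kappa\Big(\frac{ab}{a+b}\Big)^2\le4C\kappa p^2\bar p^2.$$

(iii) Put $D_0=f(p)-pf'(p)$ and $D_1=f(p)+\bar pf'(p)$. If $(4\ln2)\bar p^2\ge1$, then (i) with $\tau=-1/\bar p$ gives $D_0\le(4\ln2)K$. The claim follows because $p\le3p\bar p$. The case $(4\ln2)p^2\ge1$ is symmetric.

In the remaining case, $0.399<p<0.601$, and it suffices to show that $\min(D_0,D_1)\le(4\ln2)K$. For $v\in(0,1)$ we have $w_v/w_p=Zv/p+\bar Z\bar v/\bar p$. Convexity of $1/x$ gives $w_p/w_v\le Zp/v+\bar Z\bar p/\bar v$. Thus there are $A,B\ge0$ with

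$$\kappa(v)\le A/v+B/\bar v\quad\text{for all }v,\qquad K=p\bar p(A\bar p+Bp).$$

Integrating,

$$D_0=\int_0^pv\kappa(v)\,dv\le Ap-B(p+\ln\bar p),\qquad D_1=\int_p^1\bar v\kappa(v)\,dv\le B\bar p-A(\bar p+\ln p).\tag{4}$$

Define

$$c=\frac{h(p)-\ln p\ln\bar p}{1-h(p)},\qquad\nu_0=\frac{\bar p-cp}{1+\ln\bar p},\qquad\nu_1=\frac{p-c\bar p}{1+\ln p}.$$

This choice of $c$ makes $\nu_0+\nu_1=1$.

We claim that $c\le(4\ln2)p\bar p$. Put $x=2p-1$, so that $x^2<0.041$. We have $h(p)\le\ln2-x^2/2$ and

$$-\ln(1+x)\ln(1-x)\le\operatorname{artanh}^2x\le x^2/(1-x^2)^2\le1.1x^2.$$

Hence $\ln p\ln\bar p\ge\ln^22+(\ln2-1.1)x^2$, and the numerator of $c$ is at most $(1-\ln2)\ln2$. Moreover,

$$4p\bar p(1-h(p))\ge(1-x^2)(1-\ln2+x^2/2)\ge1-\ln2.$$

This proves the claim.

The claim gives $c\bar p\le p$ and $cp\le\bar p$. Since $p,\bar p>1/e$, both weights are nonnegative. By (4),

$$\min(D_0,D_1)\le\nu_0D_0+\nu_1D_1\le c(A\bar p+Bp)\le(4\ln2)K.\qquad∎$$

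**Lemma 3.** *Let $f_0,f_1$ be the mutual information functions of two binary-input channels. Suppose that $f_0,f_1\le C$ and $|f_0-f_1|\le\beta$ on $[0,1]$. As $0<\beta/C\to0$, uniformly in $p$ and in the channels,*

$$p\bar p\,|f_0'(p)-f_1'(p)|\le\Big(\frac1\pi+o(1)\Big)\beta\ln\frac C\beta.$$

*Proof:* The function $z(t)=1/(1+e^{-t})$ maps the strip $|\operatorname{Im}t|<\pi$ into $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. On that domain, $w_z(y)$ avoids $(-\infty,0]$. Hence, for $f\in\{f_0,f_1\}$, the function $f(z(t))$ is holomorphic in the strip.

Fix $0<a<\pi$ and put $c=\cos(a/2)$. Let $t=t_0+i\omega$ with $|\omega|\le a$, and let $p=z(t_0)$. The inequality $|Ae^{i\omega}+B|\ge c(A+B)$, valid for $A,B\ge0$, gives

$$|f''(z(t))|\le\kappa(p)/c,\qquad|z'(t)|\le p\bar p/c^2.$$

Concavity and nonnegativity give $p\bar p|f'(p)|\le f(p)$. Integrating twice along the vertical segment from $t_0$ to $t$,

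$$|f(z(t))|\le C+\frac{\pi C}{c^2}+\frac{\pi^2K}{2c^5}\le\frac{7C}{c^5}.$$

Now fix a real $t_0$, put $d(t)=(f_0-f_1)(z(t_0+t))$, and let $\sigma>0$. Integrate $d(t)/(t^2\cos\sigma t)$ around the rectangle $|\operatorname{Re}t|\le k\pi/\sigma$, $|\operatorname{Im}t|\le a$, and let the integer $k$ tend to infinity.

The vertical sides contribute nothing in the limit. On the horizontal sides, $|\cos\sigma t|\ge\sinh(a\sigma)$. The residue at zero is $d'(0)$. The residues at $t_j=(j+\frac12)\pi/\sigma$, $j\in\mathbb Z$, have total modulus at most $\beta\sum_j1/(\sigma t_j^2)=\sigma\beta$. Therefore

$$p\bar p\,|f_0'(p)-f_1'(p)|=|d'(0)|\le\sigma\beta+\frac{14C}{ac^5\sinh(a\sigma)}.$$

Take $\sigma=a^{-1}\ln(C/\beta)$. The last term is then $O(\beta)$, with a constant depending only on $a$. Finally, let $a\uparrow\pi$. ∎

### B. The Improved Outer Bound

**Theorem 2.** *Consider a sequence of DM-TWCs with $|\mathcal X_1|=|\mathcal X_2|=2$ and $0<\beta^*/I_2^*\to0$. The output alphabets and $\alpha^*$ may vary freely. Put*

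$$\Xi=\frac{\beta^{*2}}{I_2^*}\ln^2\frac{I_2^*}{\beta^*}.$$

*(i) If $(R_1,R_2)\in\mathcal C_{\rm O}$ and $R_2/I_2^*\to r>0$, then $\limsup\Gamma/\Xi\le1/(2\pi^2r^2)$. If $r=1$, then*

$$\limsup\frac\Gamma\Xi\le\frac{\ln2}{2\pi^2}.$$

*(ii) There is such a sequence with $\alpha^*=0$, together with pairs $(R_1,R_2)\in\mathcal C$, for which $R_2/I_2^*\to1$ and $\Gamma/\Xi\to\ln2/(2\pi^2)$.*

*Proof of (i):* Write $C=I_2^*$ and $\beta=\beta^*$, and choose $P$ with $R_j\le I_j(P)$. Identify a binary distribution with its mass at 1. Let $q$ and $p$ be the marginals of $X_1$ and $X_2$. Since $R_2>0$, we have $0<p<1$. Let $q_0,q_1$ be the conditional distributions of $X_1$ given $X_2=0,1$.

Let $q'$ be the median of $q_0$, $q_1$, and $P^\alpha$, and let $P'$ be the product with marginals $q'$ and $p$. The median of three numbers lies between any two of them. Concavity thus gives

$$g_{x_2}(q')\ge\min\{g_{x_2}(q_{x_2}),g_{x_2}(P^\alpha)\}\ge g_{x_2}(q_{x_2})-\alpha^*.$$

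Hence $I_1(P')\ge R_1-\alpha^*$, and $\Gamma\le I_2(P)-I_2(P')$.

Write $P_{X_2|X_1}(1|x)=p+\tau_xp\bar p$, so that $\sum_xP_{X_1}(x)\tau_x=0$. Bayes' rule gives

$$|q'-q|\le\max_{x_2}|q_{x_2}-q|\le q|\tau_1|=\tfrac12\sum_xP_{X_1}(x)|\tau_x|.$$

Also, $I_2(P')\ge\sum_xP_{X_1}(x)f_x(p)-\beta|q'-q|$.

Let $K$ be the smaller of the posterior variances of the two sub-channels at $p$, and put

$$\eta=\tfrac12\big(p\bar p|f_0'(p)-f_1'(p)|+\beta\big).$$

Apply Lemma 2(i) to each term of $I_2(P)$. Since the $\tau_x$ have mean zero, we may subtract the midpoint of the two slopes from each slope. For $2\eta<K$, this yields

$$\Gamma\le\sup_{\tau\ge0}\Big[\eta\tau-\frac{K\tau^2}{2(1+\tau)}\Big]=\sup_{\tau\ge0}\frac{\eta\tau-(K/2-\eta)\tau^2}{1+\tau}\le\frac{\eta^2}{2(K-2\eta)}.\tag{5}$$

Lemma 3 gives $\eta\le(\frac1{2\pi}+o(1))\beta\ln(C/\beta)=o(C)$. By (3), $f_x(p)\ge R_2-\beta=(r-o(1))C$ for both $x$. Lemma 2(ii) then gives $K\ge(r^2/4-o(1))C$.

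If $r=1$, Lemma 2(ii) also gives $p\bar pf_x'(p)=o(C)$. Lemma 2(iii) then improves the estimate to $K\ge(1-o(1))C/(4\ln2)$. Substituting these bounds in (5) proves both claims. ∎

### C. An Adaptive Code That Attains the Bound

We first construct a one-way channel for which Lemma 3 is tight. From here on, binary inputs take the values $\pm1$. Limits in this subsection are taken as $\sigma\to\infty$.

**Lemma 4.** *For large $\sigma$, there is a binary-input channel $W$ with finitely many outputs that reveals its input with probability $1-o(1)$ and has the following properties. Let $F(m)$ be its mutual information when the input has mean $m$. Put $b=\max_m|F(m)-F(-m)|$ and $s=F'(0)$. Then*

$$\ln(1/b)\sim\pi\sigma,\qquad s\sim\sigma b.\tag{6}$$

*The maximizer $m^*$ of $F$ is at least $\tanh s$, and for $m\sim s$,*

$$F(m)-F(0)\sim\max F-F(0)\sim s^2/2.\tag{7}$$

*Proof:* Let $\psi(t)=2\cosh(t/2)\,h(z(t))$. Differentiation gives $\psi/4-\psi''=1/(2\cosh(t/2))$. Hence the Fourier transform of $\psi$ is

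$$\hat\psi(\xi)=\frac{\pi}{(\xi^2+\frac14)\cosh\pi\xi}.$$

Put $G(t)=e^{-t^2}\sin\sigma t$ and

$$\phi(t)=\frac1{2\pi}\Big(\frac14-\frac{d^2}{dt^2}\Big)\big[G(t+i\pi)+G(t-i\pi)\big].$$

The function $\phi$ is real and odd, and $|\phi(t)|=O(\sigma^2e^{\pi\sigma}e^{-t^2/2})$ uniformly in $t$. Taking Fourier transforms shows that $\psi*\phi=G$.

Let $\delta=\sigma^{-3}e^{-\pi\sigma}$ and $\mu=\delta\max(-\phi,0)$. On input $x$, the channel outputs a real number $\ell$ with density $e^{-x\ell/2}\mu(\ell)$. This density has total mass $O(1/\sigma)$. With the remaining probability, the channel outputs a symbol that identifies $x$.

If $\Pr\{X=1\}=p=z(t)$, the output $\ell$ has density $2\sqrt{p\bar p}\cosh(\frac{t-\ell}2)\mu(\ell)$ and yields the posterior $z(t-\ell)$. Thus $H(X|Y)=\sqrt{p\bar p}\,(\psi*\mu)(t)$. Since $\psi$ is even and $\mu(-\ell)-\mu(\ell)=\delta\phi(\ell)$,

$$F(m)-F(-m)=\delta\sqrt{p\bar p}\,G(t),\qquad m=\tanh(t/2).$$

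It follows that $b\sim\delta/2$ and $s=\delta\sigma/2$, which gives (6).

Now quantize $\ell$ by refining finite partitions that generate the Borel sets. The mutual information converges to $F$ uniformly, by Dini's theorem. Its derivative at zero converges by concavity. A sufficiently fine partition therefore preserves (6).

For the quantized channel, $K\le p\bar p$ reads $F''(m)\ge-1/(1-m^2)$. Hence $F'(m)\ge s-\operatorname{artanh}m$ for $m\ge0$. This gives $m^*\ge\tanh s$ and the lower bound in (7).

At $p=1/2$ we have $K\to1/4$ and $p\bar pf'(p)=s/2$. Lemma 2(i) and the last inequality in (5) give $\max F-F(0)\le s^2/(8(K-s))\sim s^2/2$. ∎

*Proof of Theorem 2(ii):* Put $\theta=\gamma=\sigma^{-1/2}$ and $\rho=s/\gamma$. By (6), $s$ and $\rho$ are exponentially small in $\sigma$. The channel has two modes.

- In the *main mode*, of probability $\theta$, we have $Y_2=X_1$, and $Y_1$ is the output of $W$ on input $X_1X_2$.
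- In the *auxiliary mode*, both terminals receive $J=X_1X_2N$, where $N=\pm1$ is independent noise of mean $\rho$.

When the input of the respective sub-channel has mean $m$ or $v$,

$$f_{x_1}=\theta F(x_1m)+\bar\theta\,[\iota(\rho)-\iota(\rho m)],\qquad g_{x_2}=\theta[\ln2-\iota(v)]+\bar\theta\,[\iota(\rho)-\iota(\rho v)].$$

Thus $\alpha^*=0$, $\beta^*=\theta b$, and $I_2^*\sim\theta\ln2$. By (6),

$$\Xi\sim\pi^2\theta s^2/\ln2.\tag{8}$$

*The code.* At the start, and after each main use, both terminals send fresh uniform bits. After an auxiliary use at time $i$, they send

$$X_{1,i+1}=X_{1,i},\qquad X_{2,i+1}=\xi_{i+1}J_iX_{2,i},$$

where $\xi_{i+1}=\pm1$ is a fresh local bit of terminal 2 with mean $\gamma$. The modes and the $J_i$ are known to both terminals, so (1) applies.

Let $m_i=\mathbb E[X_{1,i}X_{2,i}|\mathcal V_{1,i}]$. This is zero at the start and after a main use. After an auxiliary use, $X_{1,i+1}X_{2,i+1}=\xi_{i+1}N_i$, and Bayes' rule gives

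$$m_{i+1}=\gamma\,\frac{\rho+J_im_i}{1+\rho J_im_i}.$$

By induction, $|m_i|\le2s$ for all $i$. Consequently $m_{i+1}=s(1+O(\gamma))$ after every auxiliary use, uniformly in the history.

Each main use delivers a new uniform bit of terminal 1. Use (1) and (7), note that $\bar\theta\to1$ and $\iota(\rho m_i)\le4\rho^2s^2=o(\theta s^2)$, and let the block length tend to infinity. We obtain a pair in $\mathcal C$ with

$$R_1=\theta\ln2,\qquad R_2=\theta F(0)+\bar\theta\,\iota(\rho)+(1-o(1))\,\theta s^2/2.\tag{9}$$

In particular, $R_2/I_2^*\to1$.

*The inner bound.* Take independent inputs $X_1,X_2$ with means $v,m$. Concavity of $F$ gives

$$\tfrac{1+v}2F(m)+\tfrac{1-v}2F(-m)\le F(0)+b|v|/2.$$

Therefore

$$I_1\le\theta(\ln2-v^2/2)+\rho^2,\qquad I_2\le\theta F(0)+\bar\theta\,\iota(\rho)+\theta b|v|/2.$$

Under time-sharing, $R_1'\ge\theta\ln2$ forces $\mathbb Ev^2\le2\rho^2/\theta$. Hence

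$$R_2'\le\theta F(0)+\bar\theta\,\iota(\rho)+b\rho\sqrt\theta.$$

By (6), $b\rho\sqrt\theta/(\theta s^2)\sim\sigma^{-1/4}\to0$. Thus $\Gamma\ge(1-o(1))\theta s^2/2$. Equation (8) and part (i) complete the proof. ∎

**Remark 1.** The first penalty does not improve for binary inputs. Exchange the terminals in the channel above. Then $\beta^*=0$, and the uniform input gives $\alpha^*\le\theta(\max F-F(0))\sim\theta s^2/2$. The same code therefore exceeds the inner bound by $(1-o(1))\alpha^*$ in $R_1$, at equal $R_2$.

## V. Larger Input Alphabets

**Theorem 3.** *Let $k_1,k_2\ge2$ with $(k_1,k_2)\ne(2,2)$. There is a sequence of DM-TWCs with $|\mathcal X_j|=k_j$, $\alpha^*=0$, and $0<\beta^*/I_2^*\to0$, together with pairs $(R_1,R_2)\in\mathcal C$, such that*

$$R_2/I_2^*\to1\qquad\text{and}\qquad\liminf\Gamma/\beta^*>0.$$

*If $k_1\ge4$, one can have $\Gamma/\beta^*\to1$.*

*Proof:* Duplicating an input letter changes none of the quantities involved. It thus suffices to treat the sizes $(2,3)$, $(3,2)$, and $(4,2)$, which we do in Examples 2–4.

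In each example, $(R_1',R_2')$ attains the maximum in Definition 2. Thus $R_1'\ge R_1$, and $R_2'\ge R_2-\beta^*$ by Theorem 1. Convergence in probability refers to the time-sharing that dominates this point.

**Example 2 (sizes $(2,3)$).** Let $X_1\in\{\pm1\}$, $X_2\in\{0,\pm1\}$, and $\epsilon\to0$. Terminal 2 receives $X_1\mathbf 1\{X_2=0\}$. There are three modes, of probabilities $\frac12$, $\epsilon$, and $\frac12-\epsilon$. In them, terminal 1 receives $|X_2|$, $\mathbf 1\{X_2=X_1\}$, and nothing, respectively. Then

$$f_{x_1}(P)=\tfrac12h(P(0))+\epsilon h(P(x_1)),$$

and we have $\alpha^*=0$, $\beta^*=\epsilon\ln2$, and $I_2^*\to\frac12\ln2$.

*The code.* Use blocks of length two. In the first use, $X_1$ is uniform, and $X_2$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. If the third mode occurs, terminal 1 repeats its input and terminal 2 sends the symbol it has just received. Otherwise both draw fresh inputs as before.

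Consider an adapted second use. Given the view of terminal 1, the input $X_2$ is equally likely to be $0$ or $X_1$. Moreover, $X_2=0$ exactly when terminal 2 has not yet seen $X_1$. Lemma 1 gives $R_1=\frac12\ln2$ and

$$R_2=\tfrac12\ln2+\epsilon h(\tfrac14)+\tfrac\epsilon2(\tfrac12-\epsilon)\big(\ln2-h(\tfrac14)\big).$$

*The inner bound.* Independent inputs with $p_0=P_{X_2}(0)$ satisfy

$$I_1=p_0H(X_1),\qquad I_2\le\tfrac12h(p_0)+\epsilon h(\Pr\{X_2=X_1\}).$$

Since $R_2'\to\frac12\ln2$, we have $p_0\to\frac12$ in probability. Then $R_1'\ge\frac12\ln2$ forces $H(X_1)\to\ln2$, and hence $\Pr\{X_2=X_1\}\to\frac14$, in probability. It follows that

$$\liminf\frac\Gamma{\beta^*}\ge\frac14\Big(1-\frac{h(1/4)}{\ln2}\Big)>0.$$

**Example 3 (sizes $(3,2)$).** Let $X_1\in\{-1,1,*\}$, $X_2\in\{\pm1\}$, and $\epsilon\to0$. Let $\tilde X_1$ be $X_1$ with $*$ replaced by $1$.

Equip $\mathbb R^3$ with the inner product of the uniform distribution, and let $u=(\frac12,0,-\frac12)$. The vectors $1$, $u$, and $\ln(1+u)$ are linearly independent. We can therefore choose $d$ orthogonal to $1$ and $\ln(1+u)$ with $\langle d,u\rangle\ne0$. Put $t=-\langle d,u\rangle/(2\|u\|^2)$ and $\rho=t\epsilon$.

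There are two equally likely modes. In the auxiliary mode, both terminals receive $J=\tilde X_1X_2N$, with $\mathbb EN=\rho$. In the main mode, $Y_1=X_2$, except that it is erased with probability $\epsilon$ when $X_1\ne*$. Independently of this erasure, $Y_2\in\{1,2,3\}$ has distribution

$$\tfrac13(1+X_1u)\ \text{ if }X_1=\pm1,\qquad\tfrac13(1+u+\epsilon X_2d-\lambda\epsilon^2u)\ \text{ if }X_1=*.$$

The rows for $\pm1$ have the same divergence $c_0$ from the uniform distribution. The row for $*$ has divergence

$$c_0+\epsilon^2\Big[\tfrac12\big\langle d^2,(1+u)^{-1}\big\rangle-\lambda\langle u,\ln(1+u)\rangle\Big]+O(\epsilon^3).$$

Choose $\lambda$ so that the bracket equals $-1$. For small $\epsilon$, the uniform input on $\{\pm1\}$ is then optimal in both modes and for both $x_2$. Hence $\alpha^*=0$, $\beta^*=\frac\epsilon2\ln2$, and $I_2^*\to\frac12\ln2$.

Let $v=\mathbb E\tilde X_1$ and $w=P_{X_1}(*)$. Mutual information equals the mean divergence of the rows from uniform, minus the divergence of the output distribution from uniform. For $v=O(\epsilon)$, the main mode therefore conveys

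$$c_0-w\epsilon^2-\tfrac12\|vu+\epsilon wx_2d\|^2+O(\epsilon^3)\tag{10}$$

nats to terminal 2. Put $\Phi(w)=w+\frac12w^2\|d\|^2$.

*The code.* Terminal 1 uses only the letters $-1$ and $*$. A block of length two starts with independent uniform inputs. If the auxiliary mode occurs, the second inputs are $(\tilde X_1J,X_2)$. Otherwise they are fresh.

On average, a quarter of all uses are adapted. In an adapted use, the view of terminal 2 gives $v=\rho x_2$ and $w=\frac12+O(\epsilon)$, while the view of terminal 1 gives $X_2$ the mean $\pm\rho$. Since $\|tu+d/2\|^2=\|d\|^2/4-t^2\|u\|^2$, Lemma 1 and (10) yield

$$R_1=\tfrac12(c_0+\iota(\rho))-\tfrac{\epsilon^2}2\big[\Phi(\tfrac12)-\tfrac18t^2\|u\|^2\big]+O(\epsilon^3),$$

$$R_2=\tfrac12(1-\tfrac\epsilon2)\ln2+O(\epsilon^2).$$

*The inner bound.* Uniformly over independent inputs with $m=\mathbb EX_2$,

$$I_1\le\tfrac12(c_0+\iota(\rho))-\tfrac{\epsilon^2}2\big[\Phi(w)-O(|m|+\epsilon)\big].$$

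To see this, fix a large constant $A$. For $|v|\le A\epsilon$, average (10) over $x_2$. For $|v|>A\epsilon$, Pinsker's inequality shows that the output divergence already exceeds $\frac12\epsilon^2\|d\|^2$. We also have

$$I_2\le\tfrac12(1-\epsilon\bar w)(\ln2-\iota(m))+O(\epsilon^2).$$

Since $R_2'\to\frac12\ln2$, we get $m\to0$ in probability. The condition $R_1'\ge R_1$ and Jensen's inequality then give

$$\Phi(\mathbb Ew)\le\Phi(\tfrac12)-\tfrac18t^2\|u\|^2+o(1).$$

Hence $\mathbb Ew\le\frac12-c$ for some fixed $c>0$ and all small $\epsilon$. The bound on $I_2$ now gives $\Gamma\ge(c-o(1))\beta^*$.

**Example 4 (sizes $(4,2)$).** Take $W,F,s,\theta,\rho$ from Section IV-C, and let $Q$ be the capacity-achieving output distribution of $W$. The input $X_1$ consists of a sign $\tilde X_1$ and a flag $T\in\{0,1\}$. The auxiliary mode outputs $J=\tilde X_1X_2N$ as before. In the main mode, $Y_2=(Y,Y')$, and $Y_1,Y,Y'$ are conditionally independent given the inputs:

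- If $T=1$, then $Y_1=X_2$, the output $Y$ is that of $W$ on input $\tilde X_1X_2$, and $Y'$ is a uniform bit.
- If $T=0$, then $Y_1$ is $X_2$ erased with probability $1/\sigma$, and $Y\sim Q$. The output $Y'$ is $\tilde X_1$ passed through a binary symmetric channel of capacity $\max F$.

Every row of the main-mode channel to terminal 2 has divergence $\max F$ from $Q\times\text{uniform}$. A uniform sign with $T=0$ produces this output distribution for both $x_2$, and is also optimal in the auxiliary mode. Thus $\alpha^*=0$, $\beta^*=\theta\sigma^{-1}\ln2$, and $I_2^*\sim\theta\ln2$.

*The code.* Keep $T=1$, and run the code of Section IV-C with the terminals exchanged. By (7) and (9),

$$R_1=\theta\max F+\bar\theta\,\iota(\rho)-o(\theta s^2),\qquad R_2=\theta\ln2.$$

*The inner bound.* For independent inputs, put $w=\Pr\{T=1\}$, $v=\mathbb E[\tilde X_1|T=1]$, and $m=\mathbb EX_2$. Given $x_2$, the law of $Y$ is at total variation distance $(\frac12-o(1))\,w|vx_2-m^*|$ from $Q$. The mean of $(vX_2-m^*)^2$ is at least $m^{*2}(1-m^2)$. For large $\sigma$, Pinsker's inequality therefore gives

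$$I_1\le\theta\max F+\bar\theta\,\iota(\rho)-\tfrac\theta4w^2m^{*2}(1-m^2).$$

In the other direction,

$$I_2\le\theta(1-\bar w/\sigma)(\ln2-\iota(m))+\rho^2.$$

Since $R_2'\sim\theta\ln2$, we have $m\to0$ in probability. Since $R_1'\ge R_1$ and $m^*\ge\tanh s$, we then have $w\to0$ in probability. As $\rho^2=o(\beta^*)$, it follows that $R_2'\le R_2-(1-o(1))\beta^*$. With Theorem 1, this gives $\Gamma/\beta^*\to1$ and completes the proof of Theorem 3. ∎

## VI. Conclusions

Once the factor 2 is removed, the parameters of [9] give exactly the worst-case gain from adaptation over all DM-TWCs. For small $\beta^*/I_2^*$ and rates near $I_2^*$, a pair of binary inputs is the only nontrivial choice of input alphabets for which the second penalty is sublinear. Its worst-case size is then $\frac{\ln2}{2\pi^2}\,\Xi$.

We have not determined the best constant in Theorem 2 for $0<r<1$, the behavior when $R_2/I_2^*\to0$, or the best linear coefficient in Theorem 3 when $k_1\le3$. Our small-alphabet channels also have outputs that are dependent given the inputs. Whether the same gains occur with conditionally independent outputs remains open.
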